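# A Curse of Dimensionality in the Discount-Uniform Sample Complexity of Convex Stationary Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Cheng argued from a Central Limit Theorem that the relative error of the Sample Average Approximation (SAA) of a stationary stochastic program is insensitive to the discount factor $\gamma$. We study how far this holds for risk neutral problems with affine dynamics, continuous data and a compact convex invariant state set.

For each even $n\ge20$ and each $\eta\in(8/(n-2),1/2)$ we construct a single problem with $n$ state variables and a $C^2$ strongly convex cost that is hard under *every* nondegenerate noise distribution on $[0,1]$. For each large sample size $N$ there is a $\gamma$ at which the relative error of the SAA optimal value is at least of order $N^{-\eta}$ with probability at least $1/2$. No other estimator does better in the local minimax sense. Conversely, for Lipschitz costs and almost every distribution on a finite noise set, the error is $O_p(N^{-1/(6n+4)})$ uniformly in $\gamma$. For costs that are only continuous, the standard deviation in the Central Limit Theorem is $o((1-\gamma)^{-3/2})$, and convex problems with four state variables show that this cannot be improved.

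**Key Words:** stationary stochastic programs, Sample Average Approximation, discount factor, Central Limit Theorem, minimax lower bound, small divisors

## 1 Introduction

We study the discounted control problem

$$\begin{array}{cl}\min\limits_{u_t\in\mathcal U}&\mathbb E_P\big[\sum_{t=0}^\infty\gamma^tc(x_t,u_t,\xi_t)\big]\\ \text{s.t.}&x_{t+1}=F(x_t,u_t,\xi_t):=A(\xi_t)x_t+B(\xi_t)u_t+b(\xi_t).\end{array}\tag{1.1}$$

The states lie in $\mathcal X\subset\mathbb R^n$, the initial state $x_0$ is fixed, the $\xi_t\in\Xi$ are iid with distribution $P$, and $\gamma\in(0,1)$. Let $V_\gamma(x,P)$ be the value function. The SAA method replaces $P$ by the empirical measure $\hat P_N$ of a sample of size $N$. Put

$$v_\gamma:=(1-\gamma)V_\gamma,\qquad e_N:=\sup_{0<\gamma<1}\big|v_\gamma(x_0,\hat P_N)-v_\gamma(x_0,P)\big|.$$

We refer to errors in $v_\gamma$ as relative errors. When $1\le c\le2$, they agree with the usual relative errors up to a factor of two.

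Shapiro and Cheng [10] concluded that the sample size needed for a given relative error is not sensitive to $\gamma$. They proved a Central Limit Theorem (CLT) for the inventory model, with standard deviation $O((1-\gamma)^{-1})$, and supported the general conclusion by a von Mises expansion and by experiments. This points to a sample size $O(\varepsilon^{-2})$ that gives relative error $\varepsilon$ for all $\gamma$. Chen, Isik and Milz [5] have since proved a CLT at fixed $\gamma$, under a linearization condition, and identified its variance $\sigma_\gamma^2$. They suggest that $(1-\gamma)^2\sigma_\gamma^2$ may converge as $\gamma\uparrow1$ under suitable conditions [5, Section 3.2].

Perturbation bounds that are uniform in $\gamma$ are known for finite state spaces [11]. Uniform mixing gives the sample size $\varepsilon^{-2}$, up to logarithms, in finite models [12], and ergodicity gives consistency of empirical average cost problems [7]. In the other direction, the minimax bound of [2] corresponds to a sample size $(1-\gamma)^{-1}\varepsilon^{-2}$. Its hard instances, however, have transition probabilities that change with $\gamma$. It therefore does not address the situation of [10], where the problem and the distribution are fixed and only $\gamma$ varies.

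Our main result is a lower bound in that situation. The problem is convex, has a unique optimal policy, and is chosen before $P$. The first two statements below hold for every distribution on $[0,1]$ other than a point mass (Corollary 3.1).

- With a $C^2$ strongly convex cost and an even $n\ge20$, a sample size that serves all $\gamma$ must grow at least as $\varepsilon^{-1/\eta}$. Here $1/\eta$ can be any number between $2$ and $(n-2)/8$. This holds for SAA and, in the local minimax sense, for every estimator.
- With a continuous convex cost and $n=4$, the convergence of $e_N$ can be arbitrarily slow. Along a sequence of discount factors, $(1-\gamma)^{3/2}\sigma_\gamma$ can tend to zero arbitrarily slowly.
- Under assumptions (A1) and (A2) below, these bounds are of the right form. One always has $e_N\to0$ and $(1-\gamma)^{3/2}\sigma_\gamma\to0$ (Proposition 2.1). For Lipschitz costs and almost every distribution on a finite set, $O(\varepsilon^{-(6n+4)})$ observations suffice (Theorem 2.1).

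Thus, for typical finite noise and smooth convex costs, the worst case exponent of $1/\varepsilon$ is of order $n$, even when the only unknown is the bias of a coin. We do not determine the constant in front of $n$. The upper bounds do not cover state dependent constraints or unbounded states, and the lower bounds do not affect the inventory theorem of [10].

Two of our ideas come from the work of Aaronson and Drucker [1] on quantum automata. They use a plane rotation, tuned to a given bias and accuracy, as an analog counter of coin tosses. They also limit what an automaton can detect by writing its output as a rational function of the bias. We need one system that works for all distributions and all scales, and an upper bound that allows controls and is uniform in $\gamma$.

Section 2 contains the upper bounds and a comment on risk aversion. Section 3 contains the construction and the lower bounds.

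## 2 General analysis

We make the following assumptions.

**(A1)** The set $\mathcal X$ is compact and convex with nonempty interior, $\mathcal U$ and $\Xi$ are nonempty compact subsets of Euclidean spaces, and $F(\mathcal X\times\mathcal U\times\Xi)\subset\mathcal X$.

**(A2)** The functions $c,A,B,b$ are continuous.

In this section we take $\Xi$ to be the support of $P$, and put $\kappa:=\max|c|$. For a distribution $Q$ on $\Xi$, the function $v_\gamma(\cdot,Q)$ is the unique continuous solution of

$$v(x)=\min_{u\in\mathcal U}\mathbb E_Q\big[(1-\gamma)c(x,u,\xi)+\gamma v(F(x,u,\xi))\big].\tag{2.1}$$

Let $\pi$ be an optimal stationary policy for $P$ and $(x_t)$ its state process. Define

$$\phi_\gamma(\xi):=\sum_{t\ge0}\gamma^t\,\mathbb E\big[c(x_t,\pi(x_t),\xi)+\gamma V_\gamma(F(x_t,\pi(x_t),\xi),P)\big],\qquad\sigma_\gamma^2:=\mathrm{Var}_P\,\phi_\gamma(\xi),\tag{2.2}$$

where the expectation is over $x_t$ only. This is the CLT variance of [5, Proposition 3.2]. In general it differs from the variance of the total cost, which appears in [10, (2.13)]. We use (2.2) as a definition, and prove the CLT directly for our example.

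Let $\|\cdot\|$ be the norm with unit ball $\mathcal X-\mathcal X$, and let $|\cdot|$ be the Euclidean norm. By (A1), $\|A(\xi)\|\le1$. Hence the operator in (2.1) preserves the bound $\kappa$ and the modulus of continuity of $c$ in $x$. So the functions $v_\gamma(\cdot,Q)$, over all $\gamma$ and $Q$, form a precompact subset of $C(\mathcal X)$. They have a common Lipschitz constant if $c$ is Lipschitz in $x$.

For a word $w=(\xi_1,\dots,\xi_k)$, $k\ge0$, put $A_w:=A(\xi_k)\cdots A(\xi_1)$. Let $\mathcal L$ be the span of all vectors $A_wB(\xi)(u-u')$ with $u,u'\in\mathcal U$. This space is invariant under every $A(\xi)$. Two trajectories with the same initial state and the same noise always differ by an element of $\mathcal L$. The first lemma shows that such differences can be damped.

**Lemma 2.1** *Under* (A1) *and* (A2), $\inf_w\|A_w|_{\mathcal L}\|=0$.

**Proof.** The closure $\mathcal S$ of $\{A_w\}$ is a compact semigroup. Let $y=A_wB(\xi)(u-u')$, $M\in\mathcal S$ and $E:=MA_wA(\xi)$. We claim that

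$$\sum_{j<k}\pm E^jMy\in\mathcal X-\mathcal X$$

for all $k$ and all signs. If $M=A_{w'}$, repeat the noise block $(\xi,w,w')$ $k$ times. Run two control sequences that agree except at the first stage of each block, where they take the values $u,u'$ in either order. The sum is the difference of the two final states. The general case follows by continuity.

Averaging the squared Euclidean norm over the signs gives $\sum_j|E^jMy|^2<\infty$. So if $E'$ is a limit point of $(E^j)$, then $E'M\in\mathcal S$ vanishes on $y$ and on $\ker M$. Choose $M$ with kernel of maximal dimension. Then $My=0$ for every such $y$, that is, $M|_{\mathcal L}=0$. ∎

The next proposition limits what any example can achieve. Existence of $\lim_{\gamma\uparrow1}v_\gamma$ for nonexpansive systems is a familiar phenomenon (cf. [4, 8]), and the exponent $3/2$ comes from the total variance argument used in [2].

**Proposition 2.1** *Under* (A1) *and* (A2): (i) $e_N\to0$ *almost surely;* (ii) $\sigma_\gamma=o((1-\gamma)^{-3/2})$ *as* $\gamma\uparrow1$.

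**Proof.** (i) Almost surely $\hat P_N\to P$ weakly, so consider any distributions $Q_k\to P$ on $\Xi$. Then $\mathbb E_{Q_k}\to\mathbb E_P$ uniformly on compact subsets of $C(\Xi)$. By contraction, $v_\gamma(\cdot,Q_k)-v_\gamma(\cdot,P)\to0$ uniformly for $\gamma$ bounded away from one.

Fix a uniform limit $g$ of $v_{\beta_i}(\cdot,P)$ along some $\beta_i\uparrow1$. It suffices to show that every uniform limit $g'$ of $v_{\gamma_k}(\cdot,Q_k)$, with $\gamma_k\to1$, equals $g$. Indeed, the case $Q_k=P$ then also gives $v_\gamma(\cdot,P)\to g$.

By (2.1), both $g$ and $g'$ solve

$$f(x)=\min_u\mathbb E_Pf(F(x,u,\xi)).\tag{2.3}$$

Since $\Xi$ is the support of $P$, continuous functions $Z,Z'$ and constants $\Delta$ satisfy

$$Z-Z'\le\Delta\ \text{ and }\ \mathbb E_PZ-\mathbb E_PZ'\ge\Delta\quad\Longrightarrow\quad Z-Z'\equiv\Delta.\tag{2.4}$$

Let $f$ be a continuous solution of (2.3), and let $\Delta\ge0$ be the maximum of $f(x)-f(x')$ subject to $x-x'\in\mathcal L$. At a maximizing pair, take $u$ optimal for $x'$ in (2.3). By (2.4), the pair $(F(x,u,\xi),F(x',u,\xi))$ is maximizing for every $\xi$. By Lemma 2.1 there are therefore maximizing pairs arbitrarily close to the diagonal, so $\Delta=0$. Thus $g$ and $g'$ are constant along $\mathcal L$, and every $u$ attains the minimum in (2.3).

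By (2.4), the set of maximizers of $g'-g$ is invariant under all maps $F(\cdot,u,\xi)$. For the same reason, so is its subset $Y$ on which $g$ is largest. On $Y$ the functions $g,g'$ take constant values $a,a'$.

Fix $i$ and put $h:=\beta_iV_{\beta_i}(\cdot,P)$. Let $\mathcal T_k$ be the Bellman operator whose fixed point is $V_{\gamma_k}(\cdot,Q_k)$. Then $\mathcal T_kh\to h+v_{\beta_i}(\cdot,P)$ uniformly. Hence, on $Y$, the operator $\mathcal T_k$ moves the function $h+a/(1-\gamma_k)$ by at most $\|v_{\beta_i}(\cdot,P)-g\|_\infty+o(1)$. Since $\mathcal T_k$ is a $\gamma_k$-contraction of $C(Y)$,

$$\max_Y\big|v_{\gamma_k}(\cdot,Q_k)-(1-\gamma_k)h-a\big|\le\|v_{\beta_i}(\cdot,P)-g\|_\infty+o(1).$$

Letting $k\to\infty$ and then $i\to\infty$ gives $a'=a$, so $g'\le g$. Starting from the maximizers of $g-g'$ gives $g\le g'$.

(ii) Put $f_\gamma:=v_\gamma(\cdot,P)-g$ and $m_t(f)^2:=\mathbb E\,\mathrm{Var}(f(x_{t+1})\mid x_t)$. The inequalities of Minkowski and Jensen give

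$$(1-\gamma)\sigma_\gamma\le\kappa+\sum_t\gamma^tm_t(g)+\sum_t\gamma^tm_t(f_\gamma).$$

The process $g(x_t)$ is a bounded martingale. It does not depend on the policy, because $g$ is constant along $\mathcal L$. So $(m_t(g))$ is a fixed square summable sequence, and the first sum is $o((1-\gamma)^{-1/2})$.

By (2.1), $|\mathbb E[f_\gamma(x_{t+1})\mid x_t]-f_\gamma(x_t)|\le2\kappa(1-\gamma)$. Hence

$$m_t(f_\gamma)^2\le\mathbb Ef_\gamma(x_{t+1})^2-\mathbb Ef_\gamma(x_t)^2+4\kappa(1-\gamma)\|f_\gamma\|_\infty.$$

Summation by parts gives $\sum_t\gamma^tm_t(f_\gamma)^2\le\|f_\gamma\|_\infty^2+4\kappa\|f_\gamma\|_\infty\to0$. By Cauchy–Schwarz, the second sum is also $o((1-\gamma)^{-1/2})$. ∎

To obtain a rate we need an estimate of Cartan type.

**Lemma 2.2** *Let $d\not\equiv0$ be a real polynomial of degree at most $D$ on $\mathbb R^k$, and let $R\ge2$. For all $p\in[0,1]^k$ outside a set of measure at most $C_kD(\log R)/R$,*

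$$|d(q)-d(p)|\le\tfrac12|d(p)|\quad\text{whenever }|q-p|\le(24kR)^{-1}.$$

**Proof.** We may assume $d(p)\ne0$. For a unit vector $e$ write $d(p+ze)/d(p)=\prod_i(1-z/z_i)$, and put $\Lambda(p,e):=\sum_i|z_i|^{-1}$. If $\Lambda>R$, then $\sum_i\min\{R,|z_i|^{-1}\}\ge R$. As $p$ moves across the cube in direction $e$, the roots are translated, so each term has integral at most $C_k\log R$.

By Markov's inequality and Fubini's theorem, $\{p:\Lambda(p,e)>R\}$ has measure at most $C_kD(\log R)/R$ for each $e$. Outside a set of twice that measure, $\Lambda(p,e)\le R$ for at least half of the directions.

For such $p$, let $h_j$ be the homogeneous part of degree $j$ of $d(p+\cdot)/d(p)$. Then $|h_j|\le R^j$ on half of the unit ball $\mathcal B$. The Remez inequality of [3] states that

$$\sup_{\mathcal B}|h|\le\big(4k\,\mathrm{vol}\,\mathcal B/\mathrm{vol}\,E\big)^{\deg h}\sup_E|h|$$

for real polynomials $h$ and measurable $E\subset\mathcal B$. So $|h_j|\le(8kR)^j$ on $\mathcal B$, and the claim follows from $\sum_{j\ge1}3^{-j}=1/2$. ∎

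**Theorem 2.1** *Suppose that* (A1) *and* (A2) *hold, that $\Xi$ is finite, and that $c$ is Lipschitz in $x$, uniformly in $(u,\xi)$. For Lebesgue almost every probability vector $p$ on $\Xi$ there is a constant $C$ such that*

$$\sup_\gamma\|v_\gamma(\cdot,q)-v_\gamma(\cdot,p)\|_\infty\le C|q-p|^{1/(3n+2)}$$

*for all probability vectors $q$. In particular, $e_N=O_p(N^{-1/(6n+4)})$ under such $p$.*

**Proof.** Parametrize the simplex by $k=|\Xi|-1$ coordinates. We may assume that $p$ is an interior point and $q$ is near $p$. Constants may depend on the problem and on $p$, but not on $q$, $\gamma$ or the integer $K$ below.

*Removing the controls.* By Lemma 2.1, some word contracts $\mathcal L$ by a factor of two. Each block of noise of that length equals this word with probability bounded below. Thus $\mathbb E_q\|A(\xi_t)\cdots A(\xi_0)|_{\mathcal L}\|$ decays geometrically. Using the same controls from two initial states gives

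$$|V_\gamma(x,q)-V_\gamma(x',q)|\le C\quad\text{for }x-x'\in\mathcal L.\tag{2.5}$$

Let $K$ be a large power of two and $\beta:=1-1/K$. By contraction,

$$\|v_\gamma(\cdot,q)-v_\gamma(\cdot,p)\|_\infty\le CK|q-p|\quad\text{for }\gamma\le\beta.\tag{2.6}$$

Now let $\gamma>\beta$. The Bellman equation shows that $V_\beta$ is also the value function for discount factor $\gamma$ and cost $c-(\gamma-\beta)V_\beta\circ F$. Under any policy, the two objectives differ by $(\gamma-\beta)\sum_t\gamma^t\mathbb E_qV_\beta(x_{t+1},q)$.

Let $(y_t)$ be the trajectory from $x$ under a fixed constant control $u^0$. By (2.5) we may replace $x_{t+1}$ by $y_{t+1}$, with an error at most $C$ in each expectation. Minimizing over policies, we obtain

$$v_\gamma(x,q)=\frac{1-\gamma}{1-\beta}v_\beta(x,q)+\frac{\gamma-\beta}{1-\beta}(1-\gamma)\sum_t\gamma^t\mathbb E_qv_\beta(y_{t+1},q)+O(1/K).$$

Both fractions lie in $[0,1]$. By Jackson's theorem, there is a polynomial $\psi$ of degree at most $K$ within $C/K$ of the Lipschitz function $v_\beta(\cdot,p)$ on $\mathcal X$. Put $\Phi(q):=(1-\gamma)\sum_t\gamma^t\mathbb E_q\psi(y_{t+1})$. Then $|\Phi|\le C$ on the simplex, and by (2.6),

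$$|v_\gamma(x,q)-v_\gamma(x,p)|\le|\Phi(q)-\Phi(p)|+CK|q-p|+C/K.\tag{2.7}$$

*The function $\Phi$ is rational.* The operator $\mathsf T_qf:=\mathbb E_qf(F(\cdot,u^0,\xi))$ is affine in $q$. It preserves the polynomials of degree at most $K$, a space of dimension $D\le(K+1)^n$. With $\zeta:=(1-\gamma)/\gamma$, Cramer's rule gives

$$\Phi(q)=\zeta\big[(\zeta I+I-\mathsf T_q)^{-1}\mathsf T_q\psi\big](x)=\frac{\mathcal N(q)}{\mathcal M(q)},\qquad\mathcal M(q):=\det(\zeta I+I-\mathsf T_q)=\sum_{i=0}^Dd_i(q)\zeta^i.$$

Here $\mathcal N$ and the $d_i$ have degree at most $D$ in $q$, and the $d_i$ do not depend on $\gamma,\psi,x$ or $p$.

For $q$ in the simplex, $\mathsf T_q$ does not increase the supremum norm on $\mathcal X$. So the eigenvalues $z$ of $I-\mathsf T_q$ have nonnegative real parts. The determinant is a product of real factors $\zeta+z$ and of factors $\zeta^2+2\zeta\,\mathrm{Re}\,z+|z|^2$. Hence all $d_i(q)\ge0$. This positivity is what makes the next step uniform in $\gamma$.

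*Typical $p$.* Apply Lemma 2.2 to each nonzero $d_i$, with $R=K^{2n+1}$. The exceptional sets have total measure $O((\log K)/K)$, which is summable over powers of two. By the Borel–Cantelli lemma, almost every $p$ avoids them for all large $K$.

For such $p$ and large $K$, the ball of radius $\rho:=(24kR)^{-1}$ about $p$ lies in the simplex. On this ball, for every $\zeta>0$,

$$0<\tfrac12\mathcal M(p)\le\mathcal M(q)\le\tfrac32\mathcal M(p),\qquad|\mathcal N(q)|\le C\mathcal M(p).$$

By Bernstein's inequality on each diameter, the radial derivatives of $\mathcal M$ and $\mathcal N$ are at most $CD\mathcal M(p)/\rho$ within distance $\rho/2$ of $p$. Therefore

$$|\Phi(q)-\Phi(p)|\le CK^{3n+1}|q-p|.$$

For $|q-p|>\rho/2$ the same bound holds because $\Phi$ is bounded. Insert it in (2.7), recall (2.6), and take $K$ of order $|q-p|^{-1/(3n+2)}$. ∎

### 2.1 Risk averse case

Replace the expectation in (2.1) by the risk measure of the experiments in [10],

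$$\mathcal R_Q(Z):=(1-\lambda)\mathbb E_QZ+\lambda\min_{s\in\mathbb R}\big\{s+\alpha^{-1}\mathbb E_Q[Z-s]_+\big\},\qquad\alpha\in(0,1).$$

Proposition 2.1(i) remains true for $0\le\lambda<1$. Its proof uses only monotonicity, translation equivariance, positive homogeneity, continuity in $Q$, and (2.4). The last property holds because $\mathcal R_P(Z)-\mathcal R_P(Z')\le(1-\lambda)\mathbb E_P(Z-Z')+\lambda\Delta$.

It fails for $\lambda=1$, by an example similar to that of [6]. Take $\mathcal X=[0,1]$, $x_0=1$, $F=\xi x$ and $c=1+x$, with $\xi\in\{0,1\}$ and $P(\xi=1)=\alpha$. Then $v_\gamma(x_0,P)=2$ for all $\gamma$. Whenever $\hat P_N(\xi=1)<\alpha$, however, $v_\gamma(x_0,\hat P_N)\to1$ as $\gamma\uparrow1$. This event has probability tending to $1/2$. We claim no rates for $\lambda>0$.

## 3 Rotation model

Fix $r\ge1$, and let $n=2r+2$ and $\Xi=[0,1]$. Since badly approximable systems of linear forms exist [9], there are $\theta,\omega\in\mathbb R^r$ and $c_0\in(0,1]$ such that

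$$\mathrm{dist}(k\theta+l\omega,\mathbb Z^r)\ge c_0\max\{|k|,|l|\}^{-2/r}\quad\text{for all }(k,l)\in\mathbb Z^2\setminus\{0\}.\tag{3.1}$$

Identify $\mathbb R^n$ with $\mathbb C^{r+1}$. Let $\mathcal X:=\{|x|^2\le r+1\}$, $x_0:=(1,\dots,1)$, $\mathcal U:=[-1,1]$, and

$$\begin{aligned}F(x,u,\xi)&:=\mathrm{diag}\big(e^{2\pi i(\theta_1+\xi\omega_1)},\dots,e^{2\pi i(\theta_r+\xi\omega_r)},e^{2\pi i\xi}\big)x,\\c(x,u,\xi)&:=\tfrac32+\kappa_0\big(\Psi(x)+u^2\big).\end{aligned}\tag{3.2}$$

The continuous convex function $\Psi$ will be constructed below, and $\kappa_0>0$ is taken so small that $1\le c\le2$. Assumptions (A1) and (A2) hold, as do the assumptions of the same names in [10]. The unique optimal policy is $u=0$ under every distribution, so the error does not come from choosing a wrong policy.

We call an accuracy $\varepsilon$ *unattainable at* $(\gamma,P,N)$ if there is a distribution $Q$ with $|dQ/dP-1|\le N^{-1/2}$ for which the following holds. Every estimator of $v_\gamma(x_0,\cdot)$ based on $N$ observations has error at least $\varepsilon$, with probability at least $2/5$, under $P$ or under $Q$.

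Choose integers $T_j$ and positive numbers $a_j$ such that

$$T_1\ge1000,\quad T_{j+1}\ge T_j\log^3T_j,\quad a_{j+1}\le a_j,\quad a_{j+1}\sqrt{T_{j+1}}\ge a_j\sqrt{T_j},\quad\sum_ja_j<\infty.\tag{3.3}$$

**Theorem 3.1** *Given* (3.3), *there are a continuous convex $\Psi$ and constants $\kappa_1,C_1>0$ with the following property. Let $P$ be any distribution on $[0,1]$ with standard deviation $\varsigma>0$. For each $\gamma$, the error $N^{1/2}(V_\gamma(x_0,\hat P_N)-V_\gamma(x_0,P))$ is asymptotically normal with mean zero and variance $\sigma_\gamma^2$. Moreover, there are $\gamma_j\in\{1-1/T_j,\,1-2/T_j\}$ such that, for all large $j$:*

(i) $(1-\gamma_j)\sigma_{\gamma_j}\ge\kappa_1\varsigma a_j\sqrt{T_j}$;

(ii) *for every $N\ge C_1T_j$, with probability at least $1/2$,*

$$|v_{\gamma_j}(x_0,\hat P_N)-v_{\gamma_j}(x_0,P)|\ge\kappa_1\varsigma a_j\sqrt{T_j/N};$$

(iii) *for every $N\ge1$, the accuracy $\kappa_1\varsigma^2a_j\min\{1,\sqrt{T_j/N}\}$ is unattainable at $(\gamma_j,P,N)$.*

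*If $\sum_ja_j(T_j\log T_j)^{4/r}<\infty$, then $\Psi$ can be taken $C^2$ and strongly convex.*

### 3.1 One time scale

Put $S_t:=\xi_0+\dots+\xi_{t-1}$. The state stays on a torus, which we identify with $\mathbb T^{r+1}=\mathbb R^{r+1}/\mathbb Z^{r+1}$. At time $t$ it is at the point $z(t,S_t)$, where

$$z(t,s):=(t\theta+s\omega,\,s).$$

By (3.1), this point determines $(t,S_t)$ in a stable way over a long time window. A cost can therefore read off the running mean $S_t/t$. The difficulty is that the trajectory returns to the same region later, so costs designed for different windows interfere. We control the interference by giving each cost a restricted band of frequencies, which the noise eventually damps.

Let $\partial$ denote the derivative in direction $(\omega,1)$. For a function $g$ on the torus such that $g$ and $\partial g$ are continuous, define

$$\begin{aligned}J_\gamma(g,Q)&:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_Q\,g(z(t,S_t)),\\D_\gamma(g,Q,\xi)&:=(1-\gamma)\sum_{t\ge1}t\gamma^t\,\mathbb E_Q\,\partial g(z(t,S_{t-1}+\xi)).\end{aligned}$$

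Let $H_Q,\mu_Q,\varsigma_Q$ be the distribution function, mean and standard deviation of $Q$. Put $Q_\tau:=P+\tau(Q-P)$. Differentiating the product measures in $\tau$ and integrating by parts in $\xi$ gives

$$J_\gamma(g,Q)-J_\gamma(g,P)=\int_0^1\!\!\int_0^1D_\gamma(g,Q_\tau,\xi)\,\big(H_P(\xi)-H_Q(\xi)\big)\,d\xi\,d\tau.\tag{3.4}$$

Note that $\int_0^1(H_P-H_Q)=\mu_Q-\mu_P$. We write $W(P,Q):=\int_0^1|H_P-H_Q|$.

For $h,m\in\{1,2\}$ put

$$\begin{aligned}I_{hm}(Q)&:=h\int_m^{m+1}e^{-h\tau-\varsigma_Q^2/(2\tau)}\,d\tau,\\\Gamma_h(T,Q)&:=\chi(\mu_Q)\big[I_{h1}(Q)\cos(\sqrt T\mu_Q)+I_{h2}(Q)\sin(\sqrt T\mu_Q)\big].\end{aligned}$$

Here $\chi$ is the characteristic function of a fixed smooth even probability density supported in $[-1,1]$. It is a real Schwartz function, and $\chi\ge\cos1>1/2$ on $[0,1]$.

**Lemma 3.1** *For every integer $T\ge1000$ there is a smooth function $G_T$ on $\mathbb T^{r+1}$ such that, for all distributions $Q$ on $[0,1]$ and all $\xi\in[0,1]$:*

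(a) $\|G_T\|_\infty\le C$, $\ \|\partial G_T\|_\infty\le CT^{-1/2}$, *and* $\|G_T\|_{C^2}\le C(T\log T)^{4/r}$;

(b) $|D_{1-h/T}(G_T,Q,\xi)-\sqrt T\,\Gamma_h(T,Q)|\le C\sqrt T/\log^2T$ *for* $h=1,2$;

(c) $|D_\gamma(G_T,Q,\xi)|\le C(1-\gamma)\varsigma_Q^{-4}T^{3/2}\log^2T$ *for all $\gamma$, provided $\varsigma_Q>0$.*

*The constant $C$ does not depend on $T,Q,\xi$ or $\gamma$.*

**Proof.** Let $L:=\log T>6$ and $\rho:=\frac12c_0(LT)^{-2/r}$. Fix a smooth function $K_0$ on $\mathbb R^r$, supported in the open unit ball, with $K_0(0)=1$ and nonnegative Fourier transform. A normalized convolution square of an even bump function will do. Put $K(y):=\sum_{m\in\mathbb Z^r}K_0((y+m)/\rho)$. Its Fourier coefficients $\hat K_k$ are nonnegative and sum to $K(0)=1$.

For integers $T\le t<3T$ put

$$f_t(s):=\chi(s/t)\sin\big(\sqrt T\,s/t-\varphi_t\big),$$

where $\varphi_t=0$ for $t<2T$ and $\varphi_t=\pi/2$ otherwise. Then

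$$|f_t^{(k)}(s)|\le CT^{-k/2}(1+|s|/T)^{-2},\qquad k=0,1,2.\tag{3.5}$$

For $(y,w)\in\mathbb T^r\times\mathbb T$ define the smooth function

$$G_T(y,w):=\sum_{t=T}^{3T-1}\ \sum_{s\in w+\mathbb Z}f_t(s)\,K(y-t\theta-s\omega).\tag{3.6}$$

The derivative $\partial G_T$ is given by the same formula with $f_t'$ in place of $f_t$.

(a) Call a pair $(t,s)$ in (3.6) *active* if $\mathrm{dist}(y-t\theta-s\omega,\mathbb Z^r)<\rho$. By (3.1), distinct active pairs satisfy $\max\{|t-t'|,|s-s'|\}>LT$. Since $|t-t'|<2T$, this means $|s-s'|>LT$. Now sum (3.5) over the active pairs, and note that $\|K\|_\infty\le1$ and $\|K\|_{C^2}\le C\rho^{-2}$.

(b) Consider a point $z(t_0,s_0)$ with $0\le s_0\le t_0\le LT/2$. By (3.1), every active pair other than $(t_0,s_0)$ has $|s-s_0|>LT$, and hence $|s|>LT/2$. Therefore

$$\partial G_T(z(t_0,s_0))=f'_{t_0}(s_0)\,\mathbf 1\{T\le t_0<3T\}+O(T^{-1/2}L^{-2}).$$

Let $\gamma=1-h/T$. Since $(1-\gamma)\sum_tt\gamma^t\le T$, the error term contributes $O(\sqrt TL^{-2})$ to $D_\gamma$. By (a), the times $t>LT/2$ contribute $O(\sqrt TLe^{-L/2})=O(L)$.

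For $T\le t<3T$ and $s=S_{t-1}+\xi$ we have

$$tf_t'(s)=\sqrt T\,\chi(s/t)\cos(\sqrt Ts/t-\varphi_t)+O(1),\qquad\mathbb E_Q|s/t-\mu_Q|=O(T^{-1/2}).$$

Use the expansion $\log\mathbb E_Qe^{i\nu\xi_0}=i\nu\mu_Q-\nu^2\varsigma_Q^2/2+O(\nu^3)$ at $\nu=\sqrt T/t\le T^{-1/2}$. It gives

$$t\,\mathbb E_Qf_t'(s)=\sqrt T\,\chi(\mu_Q)\,e^{-\varsigma_Q^2T/(2t)}\cos(\sqrt T\mu_Q-\varphi_t)+O(1).$$

In this range $(1-\gamma)\gamma^t=(h/T)e^{-ht/T}(1+O(1/T))$. Summing over $t$, we obtain a Riemann sum equal to $\sqrt T\,\Gamma_h(T,Q)+O(1)$. This proves (b).

(c) The Fourier coefficient of $G_T$ at $(k,l)\in\mathbb Z^r\times\mathbb Z$ is

$$\hat K_k\sum_{t=T}^{3T-1}e^{-2\pi it\,k\cdot\theta}\int_{\mathbb R}f_t(s)e^{-i\nu s}\,ds,\qquad\nu:=2\pi(k\cdot\omega+l).$$

By the choice of $\chi$, the integral vanishes unless $\big||\nu|-\sqrt T/t\big|\le1/t$. So all nonzero coefficients have

$$\tfrac14T^{-1/2}\le|\nu|\le2T^{-1/2}.$$

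For each $k$ there is at most one such $l$. Each integral is $O(T)$, so the absolute values of all coefficients sum to $O(T^2)$.

For these frequencies, the inequality $\cos x\le1-x^2/4$ on $[-1,1]$ gives

$$|\mathbb E_Qe^{i\nu\xi_0}|^2=\mathbb E_Q\cos\big(\nu(\xi_0-\xi_1)\big)\le1-\nu^2\varsigma_Q^2/2\le e^{-2/\tau_0},\qquad\tau_0:=64T/\varsigma_Q^2.$$

The character $(k,l)$ takes the value $e^{2\pi it\,k\cdot\theta}e^{i\nu s}$ at $z(t,s)$, and $\partial$ multiplies it by $i\nu$. Together with (a), this yields

$$\big|\mathbb E_Q\,\partial G_T(z(t,S_{t-1}+\xi))\big|\le CT^{-1/2}\min\{1,\,T^2e^{-(t-1)/\tau_0}\}\quad\text{for all }t\ge1.$$

Multiplying by $t$ and summing gives at most $CT^{-1/2}(\tau_0\log T)^2$, which proves (c). ∎

### 3.2 All time scales

**Proof of Theorem 3.1.** Let $g:=\sum_ja_jG_{T_j}$. By Lemma 3.1(a), both $g$ and $\partial g$ are continuous.

*The convex cost.* View $G_{T_j}$ as a function of the arguments of the complex coordinates $x^1,\dots,x^{r+1}$ of $x$. Multiply it by $\prod_i\psi(|x^i|)$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi(1)=1$, and $\psi$ is supported in $[1/2,2]$. This gives a smooth extension $\tilde G_j$ to $\mathbb R^n$, with $|\tilde G_j|\le C_0$ for a constant $C_0$. By Lemma 3.1(a), for a large constant $C$ the function

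$$\Psi_j(x):=\tilde G_j(x)+C(T_j\log T_j)^{4/r}\big(|x|^2-r-1\big)$$

is strongly convex. It equals $G_{T_j}$ on the torus and is at most $C_0$ on $\mathcal X$.

If $\sum_ja_j(T_j\log T_j)^{4/r}<\infty$, take $\Psi:=\sum_ja_j\Psi_j$, which converges in $C^2$ on bounded sets. Otherwise take $\Psi:=\sum_ja_j\max\{\Psi_j,-C_0\}$, which converges uniformly on $\mathcal X$. In both cases $\Psi=g$ on the torus. Hence, using (2.2) for the second identity,

$$v_\gamma(x_0,Q)=\tfrac32+\kappa_0J_\gamma(g,Q),\qquad(1-\gamma)\phi_\gamma'(\xi)=\kappa_0D_\gamma(g,P,\xi).\tag{3.7}$$

*The CLT.* Fix $\gamma$. As $W(P,Q)\to0$, we have $D_\gamma(g,Q,\cdot)\to D_\gamma(g,P,\cdot)$ uniformly. So (3.4) and (3.7) give

$$V_\gamma(x_0,Q)-V_\gamma(x_0,P)=\int\phi_\gamma\,d(Q-P)+o(W(P,Q)).$$

Since $\mathbb E\,W(P,\hat P_N)\le\frac12N^{-1/2}$, the CLT follows.

*Choice of $\gamma_j$.* The matrix $(I_{hm})$ is nonsingular, because $I_{21}/I_{11}>2e^{-2}>I_{22}/I_{12}$. It depends continuously on $\varsigma_Q^2\in[0,1/4]$. Hence there is $c_1>0$ such that $\max_h|\Gamma_h(T,Q)|\ge2c_1$ for all $T$ and $Q$. Choose $h_j$ with $|\Gamma_{h_j}(T_j,P)|\ge2c_1$, and put $\gamma_j:=1-h_j/T_j$.

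The mean and variance are Lipschitz with respect to $W$. So there is a constant $c_2\in(0,1/2]$ such that

$$W(P,Q)\le c_2T_j^{-1/2}\tag{3.8}$$

implies $|\Gamma_{h_j}(T_j,Q)-\Gamma_{h_j}(T_j,P)|\le c_1$. For large $j$ it also implies $\varsigma_Q\ge\varsigma/2$.

*The other scales are negligible.* Let $Q$ satisfy (3.8). By Lemma 3.1(c) and (3.3), the terms of $g$ with $i<j$ contribute to $D_{\gamma_j}(g,Q,\xi)$ at most

$$C\varsigma^{-4}\sum_{i<j}a_i\sqrt{T_i}\;\frac{T_i\log^2T_i}{T_j}\le\frac{C\varsigma^{-4}}{\log T_{j-1}}\,a_j\sqrt{T_j}.$$

By Lemma 3.1(a), the terms with $i>j$ contribute at most

$$CT_j\sum_{i>j}a_iT_i^{-1/2}\le C(\log T_j)^{-3/2}\,a_j\sqrt{T_j}.$$

With Lemma 3.1(b), we obtain numbers $\epsilon_j\to0$ such that

$$\big|D_{\gamma_j}(g,Q,\xi)-a_j\sqrt{T_j}\,\Gamma_{h_j}(T_j,Q)\big|\le\epsilon_ja_j\sqrt{T_j}\tag{3.9}$$

for all $\xi$ and all $Q$ satisfying (3.8). Along the segment from $P$ to such a $Q$, the number $\Gamma_{h_j}$ keeps its sign and has absolute value at least $c_1$. So by (3.4) and (3.7),

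$$|v_{\gamma_j}(x_0,Q)-v_{\gamma_j}(x_0,P)|\ge\kappa_0a_j\sqrt{T_j}\,\big(c_1|\mu_Q-\mu_P|-\epsilon_jW(P,Q)\big).\tag{3.10}$$

*The three bounds.* (i) For large $j$, (3.7) and (3.9) give $(1-\gamma_j)|\phi'_{\gamma_j}|\ge\kappa_0c_1a_j\sqrt{T_j}$ on $[0,1]$. Now apply the mean value theorem in the identity $\mathrm{Var}\,\phi(\xi_0)=\frac12\mathbb E(\phi(\xi_0)-\phi(\xi_1))^2$.

(ii) By Markov's inequality, $W(P,\hat P_N)\le5N^{-1/2}$ with probability at least $0.9$. By the classical CLT, for large $N$ we have $|\mu_{\hat P_N}-\mu_P|\ge\frac14\varsigma N^{-1/2}$ with probability at least $0.75$. Take $C_1:=25/c_2^2$. On the intersection of these events, $Q=\hat P_N$ satisfies (3.8), and (3.10) gives the claim once $5\epsilon_j\le c_1\varsigma/8$.

(iii) Let $\tau:=c_2\max\{N,T_j\}^{-1/2}$ and $dQ/dP:=1+\tau(\xi-\mu_P)$. Then $W(P,Q)\le\tau$ and $\mu_Q-\mu_P=\tau\varsigma^2$. By (3.10), for large $j$ the two values differ by at least $\frac12\kappa_0c_1\varsigma^2a_j\sqrt{T_j}\,\tau$.

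On the other hand, $\mathrm{KL}(Q^N\|P^N)\le N\tau^2\varsigma^2\le1/16$. By Pinsker's inequality, the two sample distributions are at total variation distance less than $1/5$. Any estimate misses one of the two values by at least half their difference. Hence the two error probabilities sum to at least $4/5$.

All three claims hold with $\kappa_1:=\kappa_0c_1c_2/8$. ∎

### 3.3 Sample complexity

**Corollary 3.1** (a) *Let $n\ge20$ be even and $8/(n-2)<\eta<1/2$. There is a problem* (3.2) *with a $C^2$ strongly convex cost such that, for every nondegenerate $P$ on $[0,1]$,*

$$\limsup_{\gamma\uparrow1}\,(1-\gamma)^{3/2-\eta}\sigma_\gamma=\infty.$$

*Moreover, for each such $P$ and every large $N$ there is a $\gamma$ for which the SAA error in $v_\gamma(x_0,P)$ is at least $N^{-\eta}$ with probability at least $1/2$, and the accuracy $N^{-\eta}$ is unattainable at $(\gamma,P,N)$.*

(b) *Let $\delta:[1,\infty)\to(0,\infty)$ decrease to zero. There is a problem* (3.2) *with $n=4$ and a continuous convex cost such that, for every nondegenerate $P$ on $[0,1]$,*

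$$\limsup_{\gamma\uparrow1}\frac{(1-\gamma)^{3/2}\sigma_\gamma}{\delta(1/(1-\gamma))}=\infty.$$

*Moreover, for each such $P$ we have $\Pr\{e_N\ge\delta(N)\}\ge1/2$ for infinitely many $N$, and for every large $N$ the accuracy $\delta(N)$ is unattainable at $(\gamma,P,N)$ for some $\gamma$.*

**Proof.** (a) Here $4/r=8/(n-2)$. Take $T_{j+1}:=\lceil T_j\log^3T_j\rceil$ and $a_j:=T_j^{-\eta'}$, with $4/r<\eta'<\eta$. Then (3.3) and the smoothness condition hold, and Theorem 3.1(i) gives the first claim. Given $N$, let $j$ be the largest index with $C_1T_j\le N$. Then $T_j=N^{1-o(1)}$, so the bounds in (ii) and (iii) are $N^{-\eta'-o(1)}$.

(b) Take $r=1$ and $a_j:=2^{-j}$, and let $T_j$ grow so fast that (3.3) holds and $\delta(T_j/2)\le4^{-j}$. Apply (i), then (ii) with $N=\lceil C_1T_j\rceil$, and then (iii) with $T_{j-1}<N\le T_j$. ∎

Part (b) shows that no rate can be added to either statement of Proposition 2.1. Part (a) applies in particular to every nondegenerate distribution on $\{0,1\}$. So the exponent in Theorem 2.1 can be improved by at most an absolute constant factor, even for $C^2$ strongly convex costs. Part (a) also shows that compactness, this smoothness and convexity, and uniqueness of the optimal policy do not keep $(1-\gamma)^2\sigma_\gamma^2$ bounded, however regular the noise density is.

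**Remark 3.1** The words "almost every" cannot be removed from Theorem 2.1, even for an analytic cost in the plane. We use the counter of [1] with a Liouville angle $\vartheta$. Let $\mathcal X$ be the unit disc in $\mathbb C$, $x_0=1$ and $x_{t+1}=e^{i\vartheta\xi_t}x_t$, where $\xi_t=\pm1$ has mean $m$. The cost

$$c(x):=C|x|^2+\sum_{k\ge1}e^{-k}\,\mathrm{sign}(\sin k\vartheta)\,\mathrm{Im}\,x^k$$

is strongly convex for large $C$. Summing geometric series gives

$$v_\gamma(x_0,m)-v_\gamma(x_0,0)=\sum_{k\ge1}e^{-k}\,\frac{(1-\gamma)\gamma m\,|\sin k\vartheta|}{(1-\gamma\cos k\vartheta)^2+\gamma^2m^2\sin^2k\vartheta},$$

and all terms have the same sign.

Suppose that $\cos k\vartheta>0$ and that $s_k:=|\sin k\vartheta|$ is small and positive. For $1-\gamma=s_k^2$ and $s_k\le|m|\le2s_k$, the $k$th term is at least $e^{-k}/16$ in absolute value. For a fair coin and $N=\lceil s_k^{-2}\rceil$, the sample mean lies in this range with probability at least $1/4$ when $s_k$ is small enough. One can choose an irrational $\vartheta/2\pi$ for which $s_k$ tends to zero as fast as we please along such a subsequence. So, for a fair coin, $e_N$ can tend to zero arbitrarily slowly.

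## References

[1] S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. arXiv:1101.5355, 2011.

[2] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[4] R. Buckdahn, D. Goreac, and M. Quincampoix. Existence of asymptotic values for nonexpansive stochastic control systems. *Applied Mathematics and Optimization*, 70:1–28, 2014.

[5] X. Chen, E. S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

[6] Z. Deng, S. Khan, and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*, 2025. arXiv:2503.08934.

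[7] A. D. Kara, M. Raginsky, and S. Yüksel. Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control. arXiv:2003.05769, 2020.

[8] M. Quincampoix and J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. *SIAM Journal on Control and Optimization*, 49:2118–2132, 2011.

[9] W. M. Schmidt. Badly approximable systems of linear forms. *Journal of Number Theory*, 1:139–154, 1969.

[10] A. Shapiro and Y. Cheng. Central limit theorem and sample complexity of stationary stochastic programs. *Operations Research Letters*, 49:676–681, 2021.

[11] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

[12] S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, 2023.
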